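\documentclass[aps,prl,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\de}{\mathrm{d}}
\begin{document}

\title{Level Repulsion in the Localized Phase of L\'evy Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far below the mean spacing the two-level correlations of L\'evy matrices remain
Poissonian. The entries have tail index $\mu<1$ and are Gaussian scale mixtures, such as symmetric
stable or Student variables, and the energy $E$ lies anywhere beyond the outermost mobility edge.
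A one-parameter extension of the mobility edge equation defines an exponent $s_E\in(\mu,1)$.
We prove that, in a mesoscopic window around $E$, the mean number of pairs of levels closer than
$N^{-\alpha}$ is asymptotic to its Poisson value for $1\le\alpha<1/s_E$. For $\alpha\ge1/s_E$ it is
this value times $N^{1/s_E-\alpha+o(1)}$. Localized levels therefore repel below the scale $N^{-1/s_E}$.
For $\mu>1/2$ it follows that the smallest gap in any compact interval beyond the edge is, with high
probability, larger than the Poisson prediction by a power of $N$.
\end{abstract}

\maketitle

Spectral correlations are the standard way of telling a metal from an Anderson insulator. Extended
states have levels that repel like those of the Gaussian orthogonal ensemble (GOE), while localized
states have independent levels~\cite{minami}. This dichotomy concerns distances of the order of the mean
spacing. In a finite sample two localized states still have a small overlap, and they hybridize when
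their energies are close enough~\cite{mott}. If the diameter of the sample is logarithmic in its volume
$N$, one expects the overlap to be only a power of $N$. It may then compete with the smallest spacings
that actually occur.

L\'evy matrices (LMs), introduced by Cizeau and Bouchaud~\cite{CB}, are systems of this kind. Their
entries are independent, with tail index $\mu<2$. Tarquini, Biroli and Tarzia~\cite{TBT} derived a closed
equation for their mobility edge, which exists for $\mu<1$. From a supersymmetric treatment of two levels
at distance $O(1/N)$, they concluded that the statistics is GOE on one side of the edge and Poisson on the
other. On the rigorous side, the limiting density of states and resolvent are
known~\cite{BAG,BCC}. Bordenave and Guionnet proved partial localization at large energy for $\mu<2/3$,
and partial delocalization at small energy~\cite{BG}. Aggarwal, Lopatto and Yau proved GOE statistics for
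$\mu>1$, and at small energy for almost every $\mu<1$~\cite{ALY}. Aggarwal, Bordenave and
Lopatto~\cite{ABL} justified the equation of Ref.~\cite{TBT}. In particular, they showed that the limiting
resolvent is real beyond its largest solution. In their result $N\to\infty$ is taken first, so that
individual levels are not resolved.

What is known about the small overlaps in the localized phase is not rigorous. Strong disorder perturbation
theory for LMs gives a typical coupling $N^{-1/\mu}$~\cite{monthus}. On random graphs, numerical work links
the statistics of close levels to the typical decay of the wave functions~\cite{GM}, and continuously varying
exponents have been found in the corrections to the inverse participation ratio~\cite{RTV}. Here we
prove the two-level Poisson prediction of Ref.~\cite{TBT} beyond the outermost edge, show that it holds far below
the mean spacing, and find the exact exponents with which it fails.

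We consider real symmetric $N\times N$ matrices $H$ with entries
\begin{equation}\label{model}
h_{ij}=a_{ij}g_{ij},\qquad a_{ij}=N^{-1/\mu}A_{ij},\qquad 0<\mu<1 .
\end{equation}
All variables with $i\le j$ are independent. The $g_{ij}$ are standard Gaussians, and the $A_{ij}$ are copies of a
variable $A>0$ such that $\PP(A>x)\sim x^{-\mu}/\EE|g|^\mu$ as $x\to\infty$ and $\EE A^{-p}<\infty$ for all $p>0$.
The symmetric stable and Student $t$ laws, suitably scaled, are of this form. The tails are normalized as in
Ref.~\cite{TBT}: away from $0$, $N$ times the law of an entry converges to
$\pi_\mu(\de h)=\frac\mu2|h|^{-1-\mu}\de h$.

We use two known results on the resolvent $G(z)=(H-z)^{-1}$.

(K1) For fixed $z$ with $\im z>0$, $G_{11}(z)$ converges in law to a variable $R(z)$ satisfying
$R\overset{d}{=}-(z+\sum_kh_k^2R_k)^{-1}$. Here $(h_k)$ is a Poisson process of intensity $\pi_\mu$ and the $R_k$
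are independent copies of $R$~\cite{BCC}.

(K2) Let $E^\star$ be the largest solution of the mobility edge equation, and let $|E|>E^\star$. As
$\eta\downarrow0$, $R(E+i\eta)$ converges in law to $-1/Y$, where $Y-E$ is a real $\mu/2$-stable variable.
Moreover, for $s=1$ the largest root $\Lambda(s)$ of
\begin{equation}\label{char}
\Lambda^2-2K_s\sin\tfrac{\pi\mu}2\,\re\ell(E)\,\Lambda
+K_s^2\big(\sin^2\tfrac{\pi\mu}2-\sin^2\tfrac{\pi s}2\big)|\ell(E)|^2=0
\end{equation}
is smaller than $1$~\cite{ABL}. The coefficients are
\[
K_s=\tfrac\mu2\,\Gamma\big(\tfrac{s-\mu}2\big)\Gamma\big(1-\tfrac{s+\mu}2\big),\qquad
\ell(E)=\frac1\pi\int_0^\infty k^{\mu-1}\,\EE e^{ikY}\,\de k .
\]

For $\Lambda=1$, Eq.~\eqref{char} is the determinant condition of Ref.~\cite{TBT} with replica parameter $m=s/2$,
and the mobility edge equation is the case $s=1$. For $|E|>E^\star$ there is a unique
$s_E\in(\mu,1)$ with $\Lambda(s_E)=1$ (Lemma~\ref{L:transfer}). We show that this root governs the level
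correlations.

Let $\varrho>0$ be the density of $Y$ at $0$, which is the limiting density of states at $E$.
Denoting the eigenvalues by $\lambda_i$, set
\[
\cN(I,\omega)=\#\{(i,j):\ i\ne j,\ \lambda_i\in I,\ |\lambda_i-\lambda_j|\le\omega\},\qquad
\mathcal R_N(I,\omega)=\frac{\EE\,\cN(I,\omega)}{2\omega|I|N^2\varrho^2}.
\]
Thus $\mathcal R_N$ is the two-level correlation function averaged over distances up to $\omega$. It equals $1$
for a Poisson process of intensity $N\varrho$.

\begin{theorem}
Let $H$ be as in Eq.~\eqref{model} and let $|E|>E^\star$. Let $I_N$ be intervals centered at $E$, with $|I_N|\to0$
and $|I_N|\ge N^{-1+c}$ for some $c>0$. Let $\omega$ be a fixed positive multiple of $N^{-\alpha}$, with $\alpha\ge1$
fixed. Then, as $N\to\infty$,
\[
\mathcal R_N(I_N,\omega)=
\begin{cases}
1+o(1) & \text{if } \alpha<1/s_E,\\
N^{1/s_E-\alpha+o(1)} & \text{if } \alpha\ge1/s_E .
\end{cases}
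\]
\end{theorem}

\begin{corollary}
Let $H$ be as in Eq.~\eqref{model}, let $J$ be a compact interval in $\{|E|>E^\star\}$, and put $s_J=\inf_Js_E$.
If $\alpha>\min\{2,\,1+1/(2s_J)\}$, then with probability tending to one no two eigenvalues in $J$ are closer
than $N^{-\alpha}$.
\end{corollary}

For independent levels the smallest gap is of order $N^{-2}$. The Poisson description of the smallest gap
is therefore false whenever $s_J>1/2$, and for $\mu>1/2$ this is the case for every such $J$. At the formal
endpoint $s_J=1$ the exponent becomes $3/2$, which is that of the GOE~\cite{gaps}. Since $s_E>\mu$, the
repulsion scale also exceeds the perturbative coupling $N^{-1/\mu}$ by a power of $N$.

The heuristic reason for the theorem is the following. A localized state has about $t^{-s_E}$ components larger
than $t$, so its typical component is of size $N^{-1/s_E}$. This is also the typical coupling between two states.
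A gap below $\omega$ requires both the detuning and the coupling to be smaller than $\omega$. The second
condition costs a factor $\min(1,\omega N^{1/s_E})$.

The proof, given in full in the supplement, has three steps. We first control the resolvent down to
$\im z=N^{-1+\varepsilon}$, by comparing a forward and a backward martingale in the matrix size. This lets us
use fractional moments~\cite{AM,BG,ABL} at finite $N$, with any exponent $s\in(s_E,1)$. We then prove a matching
lower bound on the resolvent entries. If they were too small, a polynomially bounded functional would grow
geometrically as rows are added. Finally, we count close pairs by integrating over one or two rows, in the spirit of
Refs.~\cite{minami,CGK,ESY}.

In conclusion, the determinant condition of Ref.~\cite{TBT} contains more than the position of the transition.
At every energy beyond the outermost edge, its root $s_E$ fixes the range of validity of Poisson two-level
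statistics. Some questions are left open. We bound the smallest gap only from below. The theorem shows that the
exponent $\min\{2,1+1/(2s_E)\}$ is the threshold for the mean number of close pairs per unit energy, but we do not
prove that this number concentrates. We use the Gaussian factor in Eq.~\eqref{model}, so a power law with a sharp
lower cutoff is not covered. We also do not compute the crossover function at $\omega\sim N^{-1/s_E}$.

\newpage
\begin{center}\Large\textbf{Supplemental Material}\end{center}

We fix $E>E^\star$; negative energies follow from the symmetry $H\to-H$. We write $H_n$ for the $n\times n$ corner of
an infinite array with entries~\eqref{model}, the normalization $N$ being the same for all $n$. A quantity is
\emph{negligible} if it is $O(N^{-D})$ for every $D$. An event holds \emph{with overwhelming probability}
(w.o.p.) if its complement has negligible probability.

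Parameters are chosen in the following order: the exponents $q_0,q,s,\tau$, then small numbers $\varepsilon$,
$\delta$, $r$, and finally $N$ large. Constants $c,C$ may depend on fixed parameters. We write $X\preceq X'$ if
$X\le N^{C\varepsilon}X'$ for large $N$. In an exponent of $N$, the constant $C$ depends only on $\mu$.

\section{Elementary estimates}

Add to $H$ a new site $0$, with diagonal entry $h_0$ and row $h=(a_kg_k)_k$. Call the new matrix $H^+$ and its
resolvent $G^+$. With $G$ extended by zeros, the Schur formulas are
\begin{equation}\label{schur}
F=z-h_0+h^TGh,\qquad G^+_{00}=-\frac1F,\qquad G^+_{0l}=\frac{(Gh)_l}F\ \ (l\neq0),\qquad
G^+_{kl}=G_{kl}+\frac{G^+_{k0}G^+_{0l}}{G^+_{00}} .
\end{equation}
The Ward identity $\sum_l|G_{kl}|^2=\im G_{kk}/\im z$ then gives
\begin{equation}\label{stab}
\sum_k|G^+_{kk}-G_{kk}|\le1/\im z .
\end{equation}
For deterministic $c_k\ge0$ put $\langle c\rangle=(N^{-1}\sum_kc_k^\mu)^{1/\mu}$. We will use
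\begin{equation}\label{tails}
\PP\Big(\sum_kc_k|h_k|>y\Big)\le C\frac{\langle c\rangle^\mu}{y^\mu},\qquad
\EE\big[|h_k|^\mu;|h_k|\le N\big]\le\frac{C\log N}N,\qquad \PP\big(\max_k|h_k|>N\big)\to0,
\end{equation}
and the same bounds with $a_k$ in place of $h_k$. The first follows from $\EE\min(1,c|h_k|)\le Cc^\mu/N$, which holds
because $\mu<1$. In the other direction,
\begin{equation}\label{max}
\max_ka_kc_k\ge N^{-\varepsilon}\langle c\rangle\qquad\text{w.o.p.}
\end{equation}
Indeed, let $x_k=N^{1/\mu-\varepsilon/2}\langle c\rangle/c_k$. If some $x_k<1$, failure requires
$A_k<N^{-\varepsilon/2}$. Otherwise $\sum_k\PP(A_k\ge x_k)\ge cN^{\varepsilon\mu/2}$, and we use independence.

Finally, for any random $F$ with $\im F\ge0$ and $0<p<1$,
\begin{equation}\label{laplace}
\EE|F|^{-p}\le C_p\int_0^\infty t^{p-1}\,|\EE e^{itF}|\,\de t .
\end{equation}
To see this, apply $(-iF)^{-p}=\Gamma(p)^{-1}\int_0^\infty t^{p-1}e^{itF}\de t$ and
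$\re(-iF)^{-p}\ge\cos(\pi p/2)|F|^{-p}$ to $F+iy$, and let $y\downarrow0$.

\section{Computation of the exponent}

\subsection{The real fixed point}

Let $d$ be the Wasserstein distance between laws on the closed upper half-plane for the metric $|w-w'|^{\mu/2}$.
Convergence in $d$ means weak convergence together with convergence of the moment of order $\mu/2$. For a law $\nu$
with this moment finite, let $\Sigma_\nu=\sum_kh_k^2w_k$, where $(h_k)$ is as in (K1) and the $w_k$ are i.i.d.\ with law
$\nu$. For $t>0$,
\begin{equation}\label{cf}
\EE e^{it\Sigma_\nu}=\exp\big[-\Gamma(1-\tfrac\mu2)\,t^{\mu/2}y_\nu\big],\qquad
y_\nu=\int(-iw)^{\mu/2}\de\nu,\qquad \re y_\nu\ge c\int|w|^{\mu/2}\de\nu .
\end{equation}
We call $\nu$ a \emph{fixed point} if it is the law of $-1/(E+\Sigma_\nu)$.

Let $\nu_E$ be the law of $-1/Y$. By (K2) and Fatou's lemma, $\EE|R(E+i\eta)|^{\mu/2}$ stays bounded below as
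$\eta\downarrow0$. By Eqs.~\eqref{laplace} and~\eqref{cf}, all moments of order $p<1$ then stay bounded above. Hence
the law of $R(E+i\eta)$ tends to $\nu_E$ in $d$, and $\nu_E$ is a fixed point.

The law $\nu_E$ charges both half-lines. If it lived on $w>0$, we would have $Y>0$ and $-1/Y<0$. If it lived on $w<0$,
we would have $Y<0$, hence $-1/Y>0$, with positive probability. Thus $Y-E$ is a two-sided stable variable, and $Y$ has
a bounded, continuous and positive density.

\subsection{The transfer operator}

For $\mu<s\le1$ put $\beta=(s+\mu)/2$ and $\gamma=(s-\mu)/2$, and define
\[
(\cT_s\phi)(w)=\int\pi_\mu(\de h)\,\EE\big[|hR_h|^s\phi(R_h)\big],\qquad R_h=-\frac1{Y+h^2w}.
\]
For real $w$ this is, up to adjunction and a change of variable, the operator studied in Refs.~\cite{CB,TBT,ABL}.
We recompute its eigenvalue because we need a bound for complex $w$ as well.

\begin{lemma}\label{L:transfer}
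There are $c_\pm>0$ such that $\psi_s(w)=c_+^{1-\theta/\pi}c_-^{\theta/\pi}|w|^{-\gamma}$, with
$\theta=\arg w\in[0,\pi]$, satisfies $\cT_s\psi_s\le\Lambda(s)\psi_s$, with equality for real $w$.
There is $s_E\in(\mu,1)$ such that $\Lambda>1$ on $(\mu,s_E)$ and $\Lambda<1$ on $(s_E,1]$.
\end{lemma}

\begin{proof}
Write $x_\pm^{-\beta}=|x|^{-\beta}\one(\pm x>0)$. Substituting $u=h^2|w|$, we see that on the real line $\cT_s$ preserves
the span of $w_+^{-\gamma}$ and $w_-^{-\gamma}$. It acts there by the positive matrix
$\mathsf M_{\sigma\sigma'}=\frac\mu2\int_0^\infty u^{\gamma-1}\,\EE(Y+\sigma u)_{-\sigma'}^{-\beta}\,\de u$.
With $y_\pm=\EE Y_\pm^{-\mu}$, the Beta integrals give
\[
\mathsf M=\frac{K_s\Gamma(\mu)}\pi
\begin{pmatrix} y_-\sin\pi\mu & y_+\sin\pi\beta+y_-\sin\pi\gamma\\
y_-\sin\pi\beta+y_+\sin\pi\gamma & y_+\sin\pi\mu\end{pmatrix},\qquad
\ell=\frac{\Gamma(\mu)}\pi\big(y_+e^{i\pi\mu/2}+y_-e^{-i\pi\mu/2}\big).
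\]
The trace is $2K_s\sin(\pi\mu/2)\re\ell$ and the determinant is $-K_s^2|\ell|^2\sin\pi\beta\sin\pi\gamma$. So
Eq.~\eqref{char} is the characteristic equation of $\mathsf M$. We take $(c_+,c_-)$ to be its Perron vector.

The entries of $\mathsf M$ are log-convex in $s$, hence so is $\Lambda$~\cite{kingman}. Since $\Lambda\to\infty$ as
$s\downarrow\mu$ and $\Lambda(1)<1$, the second assertion follows.

For $\im w>0$ the integrand of $\cT_s\psi_s$ has a harmonic logarithm, so $\log(\cT_s\psi_s/\psi_s)$ is subharmonic.
By scaling it depends only on $\theta$, and is therefore convex in $\theta$. It is continuous on $[0,\pi]$ by dominated
convergence, because $|Y+ue^{i\theta}|\ge||Y|-u|$. At both endpoints it equals $\log\Lambda(s)$.
\end{proof}

\section{Adding one row}

Let $W$ be a symmetric $n\times n$ matrix with $\im W\ge0$ and $|n-N|\le\sqrt N$. Let $\nu_W$ be the empirical law of its
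diagonal, and put
\[
S(W)=N^{-2}\sum_{k,l}|W_{kl}|^\mu .
\]
We call $W$ \emph{$\delta$-regular} if $d(\nu_W,\nu_E)\le\delta$ and $S(W)\le(\log N)^{-3}$. For $W=G(z)$ with
$\im z\ge N^{-1+\varepsilon/2}$, the first condition implies the second, since the Ward identity gives
\begin{equation}\label{wardmu}
N^{-1}\sum_l|G_{kl}|^\mu\le CN^{-\varepsilon\mu/4}|G_{kk}|^{\mu/2}.
\end{equation}
In this section $W$ is deterministic, $\im z\ge0$, $F=z-h_0+h^TWh$ and $M=(a_kW_{kl}a_l)$. We denote the singular values
of $M$ by $\sigma_1\ge\sigma_2\ge\dots$ Let $\Gamma_\nu$ be the image of $|w|^{\mu/2}\nu(\de w)$ under $w\mapsto\arg w$.

\begin{lemma}\label{L:row}
(a) Suppose that $S(W)\le(\log N)^{-3}$ and $\Gamma_{\nu_W}\to\Gamma$ as $N\to\infty$. Then $h^TWh$ converges in law to
the sum $\Sigma^\Gamma$ of a Poisson process of points $ue^{i\theta}$ with intensity
$\frac\mu2u^{-1-\mu/2}\de u\,\Gamma(\de\theta)$. In particular, for $\delta$-regular $W$ the variable $F$ converges in
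law to $Y$ as $N\to\infty$, $\delta\to0$ and $z\to E$.

(b) There is $\delta_0>0$ such that, uniformly over $\delta_0$-regular $W$ and over $k$,
\[
|\EE e^{itF}|\le C(1+t)^{-3/2},\qquad
\EE\big[|F|^{-p}\,\big|\,a_k\big]\le C_{p,\theta}(1+a_k^2|W_{kk}|)^{-\theta}
\]
for $t>0$, $0<p<1$ and $0\le\theta<\min(p,\frac12)$. If $\im z>0$, then also $\EE\im(-1/F)\le C$.
\end{lemma}

\begin{proof}
(a) By Eq.~\eqref{tails}, $\sum_{k\ne l}|h_kh_lW_{kl}|^\mu$ tends to $0$ in probability, hence so does
$\sum_{k\ne l}|h_kh_lW_{kl}|$. The diagonal terms $h_k^2W_{kk}$ are independent. They form a null array, because
$|W_{kk}|^{\mu/2}\le NS(W)^{1/2}=o(N)$, and their total intensity converges to the stated one. The terms of modulus below
$u$ have total mean modulus $O(u^{1-\mu/2})$. This proves (a). Note that $\Sigma^{\Gamma_\nu}$ has the law of $\Sigma_\nu$.

(b) Since $\im M\ge0$, we have $(1-2itM)^*(1-2itM)\ge1+4t^2M^*M$. Integrating over $g$,
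\begin{equation}\label{gauss}
\big|\EE[e^{itF}\mid a]\big|\le\prod_j(1+4t^2\sigma_j^2)^{-1/4}.
\end{equation}
Clearly $\sigma_1\ge a_k^2|W_{kk}|$. For small $c$ and $\delta_0$, at least $N/2$ sites have $|W_{ll}|\ge4c$. Call $l,l'$
partners if $|W_{ll'}|>c$. All but $o(N)$ sites have $o(N)$ partners. Among the sites with both properties, other than $k$,
choose three in turn. Each is the site with the largest $a_l$ in a new batch of $\lfloor N/20\rfloor$ sites, none of which
is a partner of an earlier choice.

The resulting $3\times3$ block of $W$ has singular values at least $2c$. Hence $\sigma_3\ge2c\min a_l^2$, the minimum being
over the three sites. The largest $a_l$ in a batch is below $x$ with probability at most $\exp(-cx^{-\mu})$ if
$x\ge N^{-1/\mu}$, and at most $e^{-cN}\PP(A<N^{1/\mu}x)$ otherwise. So our lower bound on $\sigma_3$ has bounded negative
moments of all orders, and it is independent of $a_k$. The claims follow from Eqs.~\eqref{gauss} and~\eqref{laplace} and
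from $-1/F=i\int_0^\infty e^{itF}\de t$.
\end{proof}

\begin{lemma}\label{L:kernel}
Let $s_E<s<1$ and $\Lambda(s)<\Lambda'<1$. Let $\delta$ be small and $N$ large. Suppose that $W$ is $\delta$-regular and
$|z-E|\le\delta$. Suppose also that $w=W_{kk}$ satisfies $0<|w|\le N$ and
$N^{-1}\sum_{l\ne k}|W_{kl}|^\mu\le\delta|w|^{\mu/2}$. Then
\[
N\,\EE\big[|h_k/F|^s\psi_s(-1/F)\big]\le\Lambda'\psi_s(w),\qquad
N\,\EE\big[|h_k|^s|F|^{-p}\big]\le C_p\,\psi_s(w)\quad(\beta\le p<1).
\]
\end{lemma}

\begin{proof}
Put $b=a_k|w|^{1/2}$, and let $\mathsf m$ be $N|w|^{-\mu/2}$ times the law of $b$. Then $\mathsf m(x,\infty)\le Cx^{-\mu}$, and
\[
N\,\EE\big[|h_k|^s|F|^{-p}\big]=|w|^{-\gamma}\int\mathsf m(\de b)\,b^s\,\EE\big[|g_k|^s|F|^{-p}\mid b\big].
\]
By H\"older's inequality and Lemma~\ref{L:row}(b), the conditional expectation is at most $C(1+b^2)^{-\theta}$ for some
$\theta>\gamma$. As $s>\mu>s-2\theta$, the integral converges uniformly at $0$ and at $\infty$. This gives the second bound.
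The same estimate holds with slightly larger powers of $|g_k|$ and $|F|^{-1}$, so the integrand of the first bound is
uniformly integrable.

Suppose that the first bound fails along a sequence with $\delta\to0$, $N\to\infty$ and $\arg w\to\theta_0$.
The law of $h_k|w|^{1/2}$, multiplied by $N|w|^{-\mu/2}$, converges to $\pi_\mu$. Given $h_k|w|^{1/2}=x$, the cross term
$2h_k\sum_{l\ne k}W_{kl}h_l$ tends to $0$ by Eq.~\eqref{tails}. So $F\to Y+x^2e^{i\theta_0}$ in law, locally uniformly in $x$.
The left side divided by $\psi_s(w)$ thus tends to $(\cT_s\psi_s/\psi_s)(e^{i\theta_0})\le\Lambda(s)$, a contradiction.
\end{proof}

\section{The resolvent down to the mean level spacing}

\subsection{The diagonal elements}

\begin{lemma}\label{L:isolated}
The law $\nu_E$ is an isolated fixed point for the distance $d$.
\end{lemma}

\begin{proof}
Let $\nu$ be a fixed point close to $\nu_E$, and fix $s\in(s_E,1)$. Apply Lemma~\ref{L:kernel} with $z=E$ to diagonal matrices
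with $W_{kk}=w$ and $\nu_W\to\nu$. By Fatou's lemma, $\cT_s\psi_s\le\Lambda'\psi_s$ also holds when $Y$ is replaced by
$E+\Sigma_\nu$. For $R=-1/(E+\Sigma_\nu)$ we have $(\im R)^{s/2}\le\sum_k|h_kR|^s(\im w_k)^{s/2}$. By the Mecke formula for
Poisson processes, the finite number $\int\psi_s(w)(\im w)^{s/2}\de\nu$ is at most $\Lambda'$ times itself. So $\nu$ lives
on $\mathbb R$.

By Eq.~\eqref{cf}, $\nu$ is then determined by $y_\nu$, which solves
\[
y=\frac1{\Gamma(\mu/2)}\int_0^\infty t^{\mu/2-1}\exp\big[itE-\Gamma(1-\tfrac\mu2)t^{\mu/2}y\big]\de t .
\]
The right side is analytic in $\re y>0$ and vanishes as $y\to+\infty$, so the solutions are isolated. Finally, $y_\nu$ is
continuous in $\nu$.
\end{proof}

Let $\mathcal D=\{z:\ |\re z-E|\le r,\ N^{-1+\varepsilon/2}\le\im z\le r\}$.

\begin{proposition}\label{P:local}
There is $C_0$ such that the following holds for all small $\varepsilon,\delta$, for $r$ small enough, and for
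$|n-N|\le\log^3N$. W.o.p., for all $z\in\mathcal D$, the resolvent $G(z)$ of $H_n$ is $\delta$-regular, and at most
$C_0N\im z$ eigenvalues lie within distance $\im z$ of $\re z$.
\end{proposition}

\begin{proof}
\emph{Two martingales.} Put $\chi=\varepsilon/30$ and $m=\lceil N^{10\chi}\rceil$. Fix $z\in\mathcal D$. Let $\nu_j$ be the
empirical law of the diagonal of $(H_j-z)^{-1}$, and let $w_j$ be its last diagonal entry. Let $f_1,f_2,\dots$ be Lipschitz
functions, bounded by $1$, that determine weak convergence. Let $f_0(w)=\min(|w|,N^{8\chi})^{\mu/2}$.

The variables $f_i(w_j)-\EE[f_i(w_j)\mid H_{j-1}]$ are martingale differences in $j$. The variables $f_i(w_j)-\nu_j(f_i)$ are
backward martingale differences, for the $\sigma$-fields of events invariant under permutations of the first $j$ sites.
By Azuma's inequality, w.o.p.
\begin{equation}\label{mart}
\Big|\frac1m\sum_{j=n-m+1}^n\Big(\nu_j(f_i)-\EE[f_i(w_j)\mid H_{j-1}]\Big)\Big|\le\frac1{\log N}
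\qquad\text{for } 0\le i\le\log N .
\end{equation}

\emph{A forbidden range.} We claim that, for small $r$ and large $N$, Eq.~\eqref{mart} and the bound
\begin{equation}\label{first}
\int|w|\,\de\nu_n\le N^{2\chi}
\end{equation}
together exclude $\delta/2\le d(\nu_n,\nu_E)\le\delta$. Otherwise there is a sequence of counterexamples with $N\to\infty$ and
$z\to E$. Along a subsequence, $\nu_n\to\nu$ weakly and $\Gamma_{\nu_n}\to\Gamma$. Since $m\ll N\im z$, Eq.~\eqref{stab} gives
$d(\nu_j,\nu_n)\to0$ uniformly for $n-m\le j\le n$.

Lemma~\ref{L:row}(a) and Eq.~\eqref{mart} for $i\ge1$ show that $\nu$ is the law of $-1/(E+\Sigma^\Gamma)$.
The case $i=0$, with Eq.~\eqref{first} and the moment bound of Lemma~\ref{L:row}(b), shows that
$\int|w|^{\mu/2}\de\nu_n\to\int|w|^{\mu/2}\de\nu$. Hence $d(\nu_n,\nu)\to0$ and $\Gamma=\Gamma_\nu$. So $\nu$ is a fixed point
with $\delta/2\le d(\nu,\nu_E)\le\delta$, contrary to Lemma~\ref{L:isolated}.

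\emph{Induction.} We prove the proposition on $\mathcal D\cap\{\im z\ge N^{-i\chi}\}$ for $i=1,2,\dots$ A bounded number of
stages is needed. For $i=1$, Eq.~\eqref{first} is trivial. At later stages it holds w.o.p., because
$\sum_k|G_{kk}|\le\sum_j|\lambda_j-z|^{-1}$, and the eigenvalue count of the previous stage bounds this by $CN(N^\chi+\log N)$.

At $z=E+ir$ we have $d(\nu_n,\nu_E)<\delta/2$ w.o.p. This follows from (K1), from the convergence of $R(E+ir)$ in $d$, and from
the bounded differences inequality, which applies by Eq.~\eqref{stab}. Now apply the claim on a polynomially fine grid.
By continuity in $z$, the distance $d(\nu_n,\nu_E)$ cannot cross the forbidden range. This proves regularity.

To count eigenvalues, let $z=x+i\kappa$, and let $\mathsf n$ be the number of eigenvalues in $[x-\kappa,x+\kappa]$.
As in Ref.~\cite{CGK}, write $\mathsf n$ as the trace of the spectral projection, whose diagonal is at most $2\kappa\im G_{jj}$.
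Removing a site changes $\mathsf n$ by at most one, and the minor is $2\delta$-regular w.o.p. So Lemma~\ref{L:row}(b) gives
\[
k\,\PP(\mathsf n\ge k)\le\EE[\mathsf n;\mathsf n\ge k]\le C_1N\kappa\,\PP(\mathsf n\ge k-2)+\text{negligible},
\]
with $C_1$ independent of $\varepsilon,\delta,r$. Iterating over $k\ge2C_1N\kappa$ yields $\mathsf n\le3C_1N\kappa$ w.o.p.
A grid makes this simultaneous in $z$.
\end{proof}

\subsection{Fractional moments}

\begin{proposition}\label{P:fm}
Let $s_E<s\le p<1$. For small $r$, uniformly in $z\in\mathcal D$ and $|n-N|\le2$,
\[
\EE\Big[|G_{11}|^{p-s}\sum_l|G_{1l}|^s\Big]\le C .
\]
\end{proposition}

\begin{proof}
Let $X_k=\sum_l|G_{kl}|^s$ and $\Phi_n=\EE[\psi_s(G_{11})X_1]$. By the Ward identity, $\psi_s(G_{11})X_1\le CN^3$.
By Eq.~\eqref{schur},
\[
X_0^+\le|F|^{-s}\Big(1+\sum_k|h_k|^sX_k\Big).
\]
W.o.p.\ $G$ is $\delta$-regular, and then Lemma~\ref{L:kernel} applies to every $k$ by Eq.~\eqref{wardmu}. Hence
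$\Phi_{n+1}\le C+(n/N)\Lambda'\Phi_n$. Iterating $\log^2N$ times gives $\Phi_n\le C$. One more step, with the second bound of
Lemma~\ref{L:kernel}, proves the claim.
\end{proof}

From now on we use the notation
\[
\eta=N^{-1+\varepsilon},\qquad z=x_0+i\eta,\qquad |x_0-E|\le r/2,\qquad n_0=2C_0N\eta,\qquad d_k=\|G(z)e_k\|.
\]
We write $\Pi$ for the spectral projection on $[x_0-2\eta,x_0+2\eta]$.

\begin{lemma}\label{L:vectors}
If $s_E<s\le1-\varepsilon$, then $\EE\sum_k\Pi_{kk}^{s/2}\preceq1$ and $\EE\big(N^{-1}\sum_kd_k\big)^2\preceq1$.
\end{lemma}

\begin{proof}
Let $\eta\le\kappa\le r/2$, and let $P=[\kappa^2/((H-x_0)^2+\kappa^2)]^j$ with $j$ fixed. By partial fractions, $P$ is the real
part of a fixed linear combination of the matrices $\kappa^{l+1}\partial^lG(x_0+i\kappa)$, $l<j$. Let $B$ be the disc of radius
$\kappa/2$ around $x_0+i\kappa$. Cauchy's estimate and the subharmonicity of $|G_{kl}|^s$ give
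\begin{equation}\label{cauchy}
|P_{kl}|^s\le\frac C{|B|}\int_B|\kappa G_{kl}(\zeta)|^s\,\de^2\zeta .
\end{equation}
Also $P_{ll}\le\min(1,C\kappa\im G_{ll}(\zeta))$ for every $\zeta\in B$.

For the first bound take $\kappa=\eta$, and put $Q_k=\sum_lP_{ll}^{1-s/2}|P_{kl}|^s$. Proposition~\ref{P:fm} with $p=1-\varepsilon$
gives $\EE\sum_kQ_k\le CN\eta^p\le CN^{2\varepsilon}$. Since $P_{kl}^2\le P_{kk}P_{ll}$, we have
$(P^2)_{kk}\le P_{kk}^{1-s/2}Q_k$. By H\"older's inequality, the numbers $U_j=\EE\sum_kP_{kk}^{s/2}$ satisfy
\[
U_{2j}\le U_j^{1-s/2}(CN^{2\varepsilon})^{s/2}.
\]
As $U_1\le n$, we get $U_j\le CN^{3\varepsilon}$ for some fixed $j$. It remains to note that $\Pi\le5^jP$.

For the second bound take $j\ge10/\varepsilon$. Let $P'$ be the part of $P$ with $|H-x_0|\le\kappa N^\varepsilon$. Then
$\|P-P'\|\le N^{-20}$, and w.o.p.\ $P'$ has rank at most $CN^{1+\varepsilon}\kappa$. We use the inequality
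$(\Tr X)^2\le\operatorname{rank}(X)\Tr X^2$ (see~\cite{alon}) with $X_{kl}=P'_{kl}(P'_{kk}P'_{ll})^{-1/4}$. It gives
\[
\Big(\sum_k\sqrt{P'_{kk}}\Big)^2\le CN^{1+\varepsilon}\kappa\sum_{k,l}|P'_{kl}| .
\]
Equation~\eqref{cauchy} and Proposition~\ref{P:fm}, both with exponent $1-\varepsilon$, give
$\EE\sum_{k,l}|P_{kl}|\le CN\kappa^{1-\varepsilon}$. Hence $(N\kappa)^{-1}\sum_k\sqrt{P_{kk}}$ has $L^2$ norm $\preceq1$.
Finally $d_k\le C(1+\sum_\kappa\kappa^{-1}\sqrt{P_{kk}})$, where $\kappa$ runs over $O(\log N)$ dyadic values.
\end{proof}

\section{The resolvent at real energy}

\subsection{Removing the imaginary part}

Call $H$ \emph{good} if $G(z)$ is $\delta$-regular and $\Tr\Pi\le n_0$. This holds w.o.p. Let $\cW$ be the set of real matrices
$\phi(H)$ such that, for some real $x$ with $|x-x_0|\le\eta$, one has $\phi(y)=1/(y-x)$ whenever $|y-x_0|>2\eta$.
This set contains the resolvents $G(x)$, and also the reduced resolvents at eigenvalues $x$. Each $W\in\cW$ is a sum of
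functions of $H$,
\begin{equation}\label{dec}
W=\re G(z)+L+T,\qquad L=\Pi L,\qquad |T|\le4\im G(z).
\end{equation}

\begin{lemma}\label{L:real}
Let $H$ be good, with $\varepsilon$ and $\delta$ small.

(a) W.o.p.\ over the scales $a$ of a new row, the following holds for all $W\in\cW$. Conditionally on $a$ and on any one linear
function of $g$, the variable $h^TWh$ has a density $\preceq1$.

(b) Every $W\in\cW$ with $S(W)\le N^{-\mu/2}$ is $\delta'$-regular, where $\delta'\to0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
Write $G=G(z)$ and $m=\lceil4n_0\rceil$. For a set $J$ of $m$ sites, let $X_J$ be the corresponding block of a matrix $X$, and let
$O_J$ be the off-diagonal part of $\re G_J$. Let $\#(X,y)$ be the number of singular values of $X$ above $y$. We use
\[
\#(X+X',y+y')\le\#(X,y)+\#(X',y'),\qquad \#(L_J,0)\le\frac m4,\qquad
\#(T_J,y)\le\frac4y\sum_{k\in J}\im G_{kk},\qquad \#(O_J,y)\le\frac{\Tr O_J^2}{y^2}.
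\]

(a) At least $N/2$ sites have $|\re G_{kk}|\ge4c$ and $\im G_{kk}\le\delta''$, where $c$ is fixed and $\delta''\to0$ with $\delta$.
We choose $m$ of them in turn. By the Ward identity, at each step all but $N/8$ sites $k$ satisfy
$\sum_{l\text{ chosen}}|G_{kl}|^2\le8m\delta''/(N\eta)$. Take a new batch of $\lfloor N/8m\rfloor$ admissible sites, and choose the
one with the largest $a_k$. W.o.p.\ all chosen sites have $a_k\ge N^{-2\varepsilon/\mu}$.

For this set $J$ we have $\#(T_J,c)+\#(O_J,c)\le C\delta''m\le m/4$, since $m/(N\eta)$ is bounded independently of $\delta$.
The diagonal matrix $W_J-L_J-T_J-O_J$ has $m$ singular values above $3c$. Hence $\#(W_J,c)\ge m/2$, and $\sigma_5(M)\succeq1$.
The compression of $M$ to a hyperplane thus has three singular values $\succeq1$. For real $M$ the bound~\eqref{gauss} is
unaffected by terms linear in $g$, and Fourier inversion proves (a).

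(b) Put $\Delta_k=W_{kk}-\re G_{kk}$. Fix $y_0$ small and then $K$ large. For $y=2^iy_0$, $i\ge0$, let $I_y$ be the set of sites
with $y\le|\Delta_k|<2y$ and $\im G_{kk}\le2y/K$. Put $\phi_y=|I_y|/N$. The bound on $S(W)$ shows that $I_y$ is empty unless
$y^{\mu/2}\le CN^{1-\mu/4}$.

Suppose that $\phi_yy^{\mu/2}>N^{-\mu/8}$. Then $|I_y|\ge cN^{\mu/8}\gg m^2$. Draw $m$ sites independently and uniformly from $I_y$.
They are distinct with probability $1-o(1)$. The probability that some off-diagonal entry of $W_J$ exceeds $y/4m$ in modulus is at
most $Cm^3S(W)/(\phi_y^2y^\mu)=o(1)$. By the Ward identity, $\Tr O_J^2$ has mean at most $2m^2y/(K\phi_yN\eta)$.
So there is a set $J$ for which the off-diagonal part $W_J^{\rm off}$ has norm at most $y/4$, and $\Tr O_J^2$ is at most twice
this bound. Since $\operatorname{diag}(\Delta)_J=L_J+T_J+O_J-W_J^{\rm off}$, counting singular values above $3y/4$ gives
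\[
m\le\frac m4+\frac{32m}K+\frac{Cm}{K\phi_yy}.
\]
Hence $\phi_y\le C/(Ky)$.

Now sum over $y$. A site that lies in no $I_y$ has $|\Delta_k|\le y_0+K\im G_{kk}$, and
$n^{-1}\sum_k(\im G_{kk})^{\mu/2}\le\delta$. We obtain
\[
d(\nu_W,\nu_G)\le y_0^{\mu/2}+(1+K^{\mu/2})\delta+Cy_0^{\mu/2-1}/K+CN^{-\mu/8}\log N ,
\]
which proves (b).
\end{proof}

\subsection{A lower bound on the matrix elements}

\begin{proposition}\label{P:lower}
Let $0<q_0<s_E$ and $t=N^{-1/q_0}$. For small $r$, uniformly in real $x$ with $|x-E|\le r/2$ and in $|n-N|\le3$, we have
$S(G(x))>t^\mu$ w.o.p.
\end{proposition}

\begin{proof}
We may assume $q_0>\mu$. Choose $q_0<q<s_E<s<1$.

\emph{A growing test function.} Since $\Lambda(q)>1$, there are $\Lambda_1>1$, a continuous $\vartheta:\mathbb R\to[0,1]$ with compact
support away from $0$, and a set $\mathcal K=\{c\le|h|\le C\}$ such that
\[
\int_{\mathcal K}\pi_\mu(\de h)\,\EE\big[|hR_h|^q(\vartheta\psi_q)(R_h)\big]\ge\Lambda_1\psi_q(w)
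\qquad\text{for } w\in\operatorname{supp}\vartheta .
\]
Indeed, without the restriction to $\mathcal K$ both sides are homogeneous in $w$ of the same degree. So $\vartheta$ can be chosen by
monotone convergence at $w=\pm1$, and then $\mathcal K$ by compactness. For $b\ge0$ define
\[
\phi(w,b)=\vartheta(w)\,\max\big\{0,\ \psi_q(w)-b^{s-q}\psi_s(w)\big\}.
\]
This function is continuous, compactly supported and nonincreasing in $b$. We normalize $\psi_s$ so small that $\phi(w,|w|+1)$ is not
identically zero. Since $\cT_s\psi_s\le\psi_s$, wherever $\phi(w,b)>0$ we have
\begin{equation}\label{sub}
\int_{\mathcal K}\pi_\mu(\de h)\,\EE\big[|hR_h|^q\phi(R_h,|hR_h|b)\big]\ge\Lambda_1\psi_q(w)-b^{s-q}\psi_s(w)\ge\Lambda_2\phi(w,b)+c,
\end{equation}
with $\Lambda_2=(1+\Lambda_1)/2$ and $c>0$.

\emph{The functional.} Put $t_i=tN^{i\chi}$, with $\chi>0$ so small that $Nt_3^q\to0$ and $t_1^2/t\to0$. For $1\le j\le\log^2N$,
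let $G$ be the resolvent of $H_{n+j-1}$ at $x$, and let $B_j$ be the event $S(G)\le jt^\mu$. Define
\[
c_k=N^{-1}\sum_l|G_{kl}|^\mu,\qquad b_{kl}=|G_{kl}|+c_k^{1/\mu}/t_1,
\]
\[
f_j(k,l)=|G_{kl}|^q\,\phi(G_{kk},b_{kl})\,\one(c_l\le jt_2^\mu),\qquad Z_j=\one_{B_j}\sum_{k,l}f_j(k,l).
\]
We always have $Z_j\le CN^2$. Suppose that $B_j$ holds and that the matrix is good for $x_0=x$. Then $G$ is $\delta'$-regular by
Lemma~\ref{L:real}(b), and all but $o(N)$ sites have $c_k\le t_1^\mu$. The terms $k=l$ therefore give $Z_j\ge cN$.

\emph{One step.} Add a site to such a matrix. Fix $(k,l)$ with $f_j(k,l)>0$ and $|G_{kl}|\ge t_3$. Then $|G_{kl}|\le C$ and
$c_k\le Ct_1^\mu$. Condition on $h_k\in\mathcal K$. By Eq.~\eqref{tails}, with probability $1-o(1)$,
\begin{equation}\label{dominant}
\sum_{y\ne k}|h_yG_{yl}|\le\frac{t_3}{\log N},\qquad
\sum_{y\ne k}|h_yG_{yk}|\le t_2,\qquad
\sum_{y\ne k}|h_y|^\mu c_y\le\frac{t_1^\mu}{\log N}.
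\end{equation}
Suppose that these bounds hold and that $-1/F\in\operatorname{supp}\vartheta$. Equation~\eqref{schur} gives
\[
G^+_{0l}=(1+o(1))\,h_kG_{kl}/F,\qquad c_0^+\le|h_k/F|^\mu c_k+o(t_1^\mu),\qquad b^+_{0l}\le|h_k/F|\,b_{kl}+o(1).
\]
It also gives $c_l^+\le c_l+Ct_1^\mu\le(j+1)t_2^\mu$ and $S(G^+)\le S(G)+Ct_1^{2\mu}\le(j+1)t^\mu$. Hence, on the event~\eqref{dominant},
\[
\one_{B_{j+1}}f_{j+1}(0,l)\ge|G_{kl}|^q\Big(|h_k/F|^q\,\phi\big(-1/F,\,|h_k/F|\,b_{kl}\big)-o(1)\Big).
\]
The bracket is a bounded and uniformly continuous function of $F$. By Lemma~\ref{L:row}(a) and Eq.~\eqref{dominant}, the conditional law of
$F$ is arbitrarily close to that of $Y+h_k^2G_{kk}$ when $\delta$ is small and $N$ is large. All these errors are uniform in $k,l,j$, and
the constant $c$ in Eq.~\eqref{sub} absorbs them. So the event that $h_k\in\mathcal K$ and Eq.~\eqref{dominant} holds contributes at least
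$\Lambda_2f_j(k,l)/N$ to the conditional mean of $\one_{B_{j+1}}f_{j+1}(0,l)$.

For fixed $l$ these events are disjoint in $k$, by the first bound in Eq.~\eqref{dominant}. The pairs with $|G_{kl}|<t_3$ contribute at most
$CN^2t_3^q=o(Z_j)$ to $Z_j$. Summing over $k$ and $l$ and using exchangeability, we find
\[
\EE Z_{j+1}\ge\Lambda_3\,\EE Z_j-\text{negligible}
\]
for some $\Lambda_3>1$. After $\log^2N$ steps, the bound $Z_j\le CN^2$ shows that $\EE Z_1$ is negligible. Hence so is $\PP(B_1)$.
\end{proof}

\section{Upper bound on the number of close pairs}

Let $I_0$ be an interval centered at $x_0$, with $\eta/2\le|I_0|\le\eta$ and $|x_0-E|\le r/4$. In this section $H$ has size $N$ or $N-1$.
Its minors then have size at least $N-3$, and the proofs of Proposition~\ref{P:fm} and Lemma~\ref{L:vectors} apply to them unchanged.
Call a site $i$ \emph{tame} if $\max_ka_{ik}\le N^\varepsilon$.

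\begin{lemma}\label{L:tame}
W.o.p., every vector $u$ with $\|(H-x_0)u\|\le\eta\|u\|$ satisfies $\|u\|\preceq\|u_{\rm tame}\|$, where $u_{\rm tame}$ is the restriction
of $u$ to the tame sites.
\end{lemma}

\begin{proof}
Condition on the positions of the scales larger than $N^\varepsilon$. W.o.p.\ the set $V$ of sites that are not tame has size
$O(N^{1-\varepsilon\mu})$. Put $\theta=N^{-\varepsilon/4}$ and $\theta'=\theta^{(1-\mu)/2}$. Call a tame row $k$ private to $i\in V$ if
$|h_{ki}|\ge\theta'$ and $|h_{kj}|\le\theta$ for all other $j\in V$. This has probability at least $c\theta'^{-\mu}/N$, independently over
$k$. So w.o.p.\ every $i\in V$ has a private row.

By Bernstein's inequality, w.o.p.\ the entries of modulus at most $\theta$ have absolute sum $O(\theta^{1-\mu})$ in every row and column.
By the Schur test, the block of $H$ with tame rows and columns in $V$ then has least singular value at least $\theta'/2$.
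In the same way, the block with tame rows and tame columns has norm $\preceq1$. The tame components of $(H-x_0)u$ now give
$\|u_V\|\preceq\|u_{\rm tame}\|+\eta\|u\|$.
\end{proof}

\begin{proposition}\label{P:upper}
Let $0<q_0<s_E$ and let $D$ be fixed. For $N^{-D}\le\omega\le\eta/10$,
\[
\EE\,\cN(I_0,\omega)\preceq N^2|I_0|\,\omega\,\min\big(1,\omega N^{1/q_0}\big).
\]
\end{proposition}

\begin{proof}
We work on the events of Proposition~\ref{P:local} and Lemma~\ref{L:tame}, and assume that all $|g_{kl}|\le\log N$. Then
$\cN(I_0,\omega)\le n_0^2\preceq1$. Suppose that there is a close pair $\lambda\in I_0$, $\lambda'$. Let $U$ be the two-column matrix of its
eigenvectors, and let $U_{ij}$ be the block of $U$ with rows $i,j$.

\emph{Choice of two sites.} Put $p_i=\eta\,(|H-z|^{-1})_{ii}\le1$. The eigenvalue count gives $\sum_ip_i\preceq1$. Row $i$ of $U$ has squared
norm at most $2p_i$, so $(\det U_{ij})^2\le4p_ip_j$. By the Cauchy--Binet formula and Lemma~\ref{L:tame}, the sum of $(\det U_{ij})^2$ over tame
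pairs is $\succeq1$. Discard the pairs with $\min(p_i,p_j)<N^{-2}$ or $(\det U_{ij})^2\le N^{-C\varepsilon}p_ip_j$. For $C$ large this removes
less than half of the sum. The remaining pairs thus satisfy $\sum p_ip_j\succeq1$. For each of them, with
$P=\operatorname{diag}(\sqrt{p_i},\sqrt{p_j})$, the matrix $P^{-1}U_{ij}$ has least singular value $\succeq1$.

\emph{Constraints on the two rows.} Let $H'$ be the minor without $i,j$, with resolvent $G'$. Let $X=(h_i,h_j)$ consist of the two removed
columns, restricted to $H'$. Denoting $2\times2$ blocks by a subscript $[ij]$, define
\[
\mathsf F(\zeta)=-\big(G(\zeta)_{[ij]}\big)^{-1}=\zeta-H_{[ij]}+X^TG'(\zeta)X .
\]
The matrix $\eta P^{-1}G(z)_{[ij]}P^{-1}$ has norm at most $2$ and imaginary part $\succeq1$. Inverting it, we get
$\im P\mathsf F(z)P\succeq\eta$. In particular $p_i(1+\|G'(z)h_i\|^2)\succeq1$. Since $i$ is tame,
\begin{equation}\label{pD}
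p_i^{-1/2}\preceq D_i:=1+\sum_ka_{ik}\one(a_{ik}\le N^\varepsilon)\,\|G'(z)e_k\| ,
\end{equation}
and likewise for $j$.

Next let $|x-\lambda|\le\omega$ and $\zeta=x+i\omega$. Then $\im G(\zeta)\ge UU^T/(5\omega)$, and therefore $\|P\mathsf F(\zeta)P\|\preceq\omega$.
At least half of these $x$ are at distance $\omega/(2n_0+4)$ or more from the spectrum of $H'$. For them we use the identity
\[
\frac1{y-x}-\re\frac1{y-\zeta}=\frac\omega{y-x}\,\im\frac1{y-\zeta}.
\]
It shows that $\mathsf F(x)-\re\mathsf F(\zeta)$ lies between $\pm(2n_0+4)\im\mathsf F(\zeta)$. Round $p_i,p_j$ to dyadic numbers $p,p'$. We obtain
\begin{equation}\label{three}
|\mathsf F_{ii}(x)|\preceq\omega/p,\qquad|\mathsf F_{jj}(x)|\preceq\omega/p',\qquad|\mathsf F_{ij}(x)|\preceq\omega/\sqrt{pp'} .
\end{equation}
Altogether, w.o.p.,
\begin{equation}\label{count}
\cN(I_0,\omega)\preceq\frac1\omega\int_{x_0-\eta}^{x_0+\eta}\de x\sum_{i\ne j}\sum_{p,p'}pp'\;
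\one\big\{(pp')^{-1/2}\preceq D_iD_j\big\}\,\one\{\text{Eq.~\eqref{three} holds}\},
\end{equation}
where $p,p'$ run over $O(\log N)$ deterministic values.

\emph{Gaussian integration.} Fix $x,i,j$, and condition on everything except the Gaussian vectors $g_i,g_j$ in $X$. Then
$\mathsf F_{ij}(x)=-h_{ij}+g_i^TBg_j$, with $B_{kl}=a_{ik}G'_{kl}(x)a_{jl}$. Apply Eq.~\eqref{max} in $l$ for each $k$, and then in $k$. With
Proposition~\ref{P:lower}, this gives $\|B\|\ge\max|B_{kl}|\succeq t=N^{-1/q_0}$ w.o.p.

Given $g_j$, the variable $\mathsf F_{ij}(x)$ is Gaussian with standard deviation $\|Bg_j\|\ge\|B\|\,|\xi|$, where $\xi$ is a standard Gaussian
linear function of $g_j$. Apply Lemma~\ref{L:real}(a) to $\mathsf F_{ii}$ given $g_j$ and $\mathsf F_{ij}$, and then to $\mathsf F_{jj}$ given $\xi$.
The conditional probability of Eq.~\eqref{three} is
\[
\preceq\frac{\omega^2}{pp'}\,\EE\min\Big(1,\frac\omega{t\sqrt{pp'}\,|\xi|}\Big)\preceq\frac{\omega^2}{pp'}\min\Big(1,\frac\omega{t\sqrt{pp'}}\Big).
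\]
Each term in Eq.~\eqref{count} therefore has mean $\preceq\omega^2\min(1,\omega\,\EE[D_iD_j]/t)$. Given $H'$, the variables $D_i$ and $D_j$ are
independent, with mean $\preceq1+N^{-1}\sum_k\|G'(z)e_k\|$. So $\EE[D_iD_j]\preceq1$ by Lemma~\ref{L:vectors}.
\end{proof}

\begin{proof}[Proof of the Corollary]
Choose $q_0<s_J$ with $\alpha>\min\{2,1+1/(2q_0)\}$. For each $E\in J$ take $\varepsilon$ small and the corresponding $r$. Finitely many of the
intervals $(E-r/5,E+r/5)$ cover $J$. Divide each of them into intervals $I_0$. Proposition~\ref{P:upper} bounds its mean number of pairs by
$N^{C\varepsilon}\min(N^{2-\alpha},N^{2-2\alpha+1/q_0})$, which tends to $0$.
\end{proof}

\section{Proof of the Theorem}

We divide $I_N$ into intervals $I_0$ and estimate $\mathcal R_N(I_0,\omega)$ uniformly. Since $|I_N|\to0$, the parameters $\delta$ and $r$ may be taken
arbitrarily small. We write $o_\delta(1)$ for a quantity that vanishes when $N\to\infty$ and then $\delta\to0$. For $\alpha\ge1/s_E$, the upper bound in the
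Theorem is Proposition~\ref{P:upper} with $q_0\uparrow s_E$ and $\varepsilon\downarrow0$.

For the remaining statements, $H$ has size $N-1$ and $H^+$ is the full matrix. Fix $s\in(s_E,1)$, then a small $\tau>0$, and then $\varepsilon\ll\tau$.

\subsection{The spectral measure of one site}

Let $\varsigma$ be the spectral measure of $H^+$ at the site $0$. For an eigenvalue $x$ of $H^+$, let $\mathsf n(x)$ be the number of other eigenvalues within
distance $\omega$. By exchangeability,
\begin{equation}\label{palm}
\EE\,\cN(I_0,\omega)=N\,\EE\int_{I_0}\mathsf n(x)\,\varsigma(\de x).
\end{equation}
Almost surely the spectra of $H$ and $H^+$ are simple and disjoint. By Stieltjes inversion and Eq.~\eqref{gauss}, the measure $\EE[\varsigma\mid H,a]$ has the density
\[
\varrho_N(x)=\frac1\pi\re\int_0^\infty\EE\big[e^{itF(x)}\mid H,a\big]\,\de t .
\]
This is the conditional density of $F(x)$ at $0$. For good $H$, Lemma~\ref{L:real}(a) gives, w.o.p.\ over $a$,
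\begin{equation}\label{wegner}
\varrho_N(x)\preceq1\qquad\text{for }|x-x_0|\le\eta .
\end{equation}

Call $H$ \emph{typical} if it is good and
\[
\sum_k\Pi_{kk}^{s/2}\le N^\tau,\qquad N^{-1}\sum_{k,l}|G_{kl}(z)|^s\le N^\tau .
\]
By Proposition~\ref{P:fm} and Lemma~\ref{L:vectors}, this fails with probability $\preceq N^{-\tau}$. Let $H$ be typical, and let $W\in\cW$ have norm at most $N^{1/s}$.
In Eq.~\eqref{dec} we then have $|L_{kl}|\le2N^{1/s}(\Pi_{kk}\Pi_{ll})^{1/2}$ and $|T_{kl}|\le4\eta d_kd_l$, where $d_k^s\le\sum_l|G_{kl}(z)|^s$. Hence
\[
N^{-2}\sum_{k,l}|W_{kl}|^s\le CN^{2\tau}(N^{-1}+\eta^s).
\]
By Jensen's inequality $S(W)\le N^{-\mu/2}$, so $W$ is $\delta'$-regular by Lemma~\ref{L:real}(b).

This applies to $W=G(x)$ for all $x$ in $[x_0-\eta,x_0+\eta]$ outside a set of measure $2n_0N^{-1/s}$. For these $x$, Lemma~\ref{L:row} and dominated convergence give
$\EE[\varrho_N(x)\mid H]=\varrho+o_\delta(1)$. On the exceptional set we use Eq.~\eqref{wegner}. Thus, for typical $H$ and every interval
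$J\subset[x_0-\eta,x_0+\eta]$ with $|J|\ge N^{\tau-1/s}$,
\begin{equation}\label{mass}
\EE[\varsigma(J)\mid H]=(\varrho+o_\delta(1))\,|J| .
\end{equation}
In particular, a fixed such interval of length at least $\eta/4$ contains on average $(\varrho+o_\delta(1))N|J|$ eigenvalues of $H^+$. By interlacing, the same is true for $H$.

Finally, let $H$ be typical, and let $v$ be a unit eigenvector of $H$ with eigenvalue in $I_0$. Then $\sum_k|v_k|^s\le N^\tau$, so Eq.~\eqref{tails} gives
\begin{equation}\label{overlap}
\PP\Big(\sum_ka_k|v_k|>\omega_*\ \Big|\ H\Big)\le CN^{-\mu\tau},\qquad\omega_*=N^{\tau-(1-\tau)/s}.
\end{equation}

\subsection{The Poisson regime}

Let $\alpha<1/s_E$, and put $\kappa=\omega N^{-\tau}$. Choose $s<1/\alpha$, and $\tau$ so small that $\omega_*\log N<\kappa$.

By interlacing, $\mathsf n(x)$ is at most the number of eigenvalues $y$ of $H$ with $|y-x|\le\omega$. So the right side of Eq.~\eqref{palm} is at most
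$N\,\EE\sum_y\varsigma([y-\omega,y+\omega])$, the sum being over the $y$ within $\omega$ of $I_0$. For typical $H$ we use Eq.~\eqref{mass}. By Eq.~\eqref{wegner}, the
other matrices contribute a relative error $\preceq N^{-\tau}$. Hence $\mathcal R_N(I_0,\omega)\le1+o_\delta(1)$.

For the lower bound let $H$ be typical. Retain an eigenpair $(y,v)$ of $H$ if $[y-\omega,y+\omega]\subset I_0$, no other eigenvalue of $H$ is within $2\kappa$ of $y$, and
$\sum_ka_k|v_k|\le\omega_*$. By Proposition~\ref{P:upper} and Eq.~\eqref{overlap}, the last two conditions discard on average $\preceq N^{-\mu\tau}$ eigenvalues.

For a retained pair, w.o.p.\ $\|(H^+-y)v\|=|h\cdot v|<\kappa$. So $H^+$ has an eigenvalue at distance less than $\kappa$ from $y$, and different retained $y$ give different
eigenvalues. Therefore $\mathsf n(x)$ is at least the number of retained $y$ with $\kappa\le|x-y|\le\omega-\kappa$. Insert this in Eq.~\eqref{palm} and apply Eq.~\eqref{mass}.
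The discarded eigenvalues are controlled by Eq.~\eqref{wegner}, since retention depends only on $H$ and $a$. We get $\mathcal R_N(I_0,\omega)\ge1-o_\delta(1)$.
Letting $\delta\to0$ proves the first case of the Theorem.

\subsection{The repulsive regime}

Let $\alpha\ge1/s_E$, and take $\tau<1/s-1$. Let $H$ be typical. Consider the eigenpairs $(y,v)$ of $H$ such that $[y-\omega,y+\omega]\subset I_0$ and no other eigenvalue is
within $N^{-1-\tau}$ of $y$. By Proposition~\ref{P:upper} and the mean count above, their expected number is at least $cN|I_0|$. The intervals
$J_y=[y-\omega/2,y+\omega/2]$ are disjoint.

Fix such a pair. Let $W$ be the inverse of $H-y$ on $v^\perp$, with $Wv=0$. Then $W\in\cW$ and $\|W\|\le N^{1/s}$, so $W$ is $\delta'$-regular. Put
\[
V=h\cdot v,\qquad F=y-h_0+h^TWh,\qquad u=e_0-Wh .
\]
The vectors $u$ and $v$ are orthogonal, $\|u\|\ge1$, and
\[
(H^+-y)v=Ve_0,\qquad(H^+-y)u=Vv-Fe_0 .
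\]
Suppose that $|V|\le\omega/8$ and $|F|\le\omega/8$. By the min-max principle, $H^+$ has at least two eigenvalues in $J_y$. The spectral component of $u$ outside $J_y$ has norm
less than $1/2$, while $u_0=1$. Hence
\begin{equation}\label{gain}
\int_{J_y}\mathsf n\,\de\varsigma\ge\varsigma(J_y)\ge\frac1{4\|u\|^2}.
\end{equation}

It remains to bound the probability of this event from below. With probability at least $1/2$, the scales and $h_0$ satisfy the following conditions.
\begin{itemize}
\item[(i)] $|h_0|\le1$ and $\sum_ka_k|v_k|\le\omega_*$. This follows from Eq.~\eqref{overlap}.
\item[(ii)] $\sum_ka_k\|We_k\|\le N^{C\tau}$. This follows from $\|We_k\|\le N^{2\tau}d_k$, typicality and Eq.~\eqref{tails}.
\item[(iii)] The matrix $M=(a_kW_{kl}a_l)$ has $\sum_{k,l}|M_{kl}|\le C$, three eigenvalues above $c$, and three eigenvalues below $-c$. The first property follows as in
Lemma~\ref{L:row}(a). For the others, make the selection of Lemma~\ref{L:row}(b), with smaller batches, among the sites with $W_{kk}$ of a given sign. This is possible
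because $\nu_E$ charges both half-lines.
\end{itemize}
Fix such values. By (ii), $\|u\|\le N^{C\tau}$ w.o.p.\ over $g$. By (i), $V=\omega'\xi$, where $\omega'\le\omega_*$ and $\xi$ is the component of $g$ along a unit vector.
Condition on $\xi$, with $|\xi|\le1$.

On the orthogonal hyperplane, $M$ still has two eigenvalues above $c$ and two below $-c$. Completing the squares in these four directions gives $F=Q_+-Q_-+Q_0$, with three
independent terms. Each of $Q_\pm$ is a sum of two squares of Gaussians with bounded means and with variances bounded above and below. So its density is bounded below on any
fixed interval $(0,K]$. The variable $Q_0$ has bounded first absolute moment, by (iii). Hence the conditional density of $F$ is at least $c$ on $[-1,1]$.
Since $\omega\le\omega_*$, it follows that
\[
\PP\big(|V|\le\omega/8,\ |F|\le\omega/8,\ \|u\|\le N^{C\tau}\ \big|\ H\big)\ge c\,\omega^2/\omega_* .
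\]
Equations~\eqref{palm} and~\eqref{gain} now give $\mathcal R_N(I_0,\omega)\ge\omega N^{1/s-C\tau}$. Letting $\tau\downarrow0$ and $s\downarrow s_E$ completes the proof of the Theorem.
\hfill$\square$

\begin{thebibliography}{99}
\bibitem{minami} N. Minami, Commun. Math. Phys. \textbf{177}, 709 (1996).
\bibitem{mott} N. F. Mott, Philos. Mag. \textbf{22}, 7 (1970).
\bibitem{CB} P. Cizeau and J.-P. Bouchaud, Phys. Rev. E \textbf{50}, 1810 (1994).
\bibitem{TBT} E. Tarquini, G. Biroli, and M. Tarzia, Phys. Rev. Lett. \textbf{116}, 010601 (2016), arXiv:1507.00296.
\bibitem{BAG} G. Ben Arous and A. Guionnet, Commun. Math. Phys. \textbf{278}, 715 (2008).
\bibitem{BCC} C. Bordenave, P. Caputo, and D. Chafa\"i, Ann. Probab. \textbf{39}, 1544 (2011).
\bibitem{BG} C. Bordenave and A. Guionnet, arXiv:1201.1862 and arXiv:1603.08845.
\bibitem{ALY} A. Aggarwal, P. Lopatto, and H.-T. Yau, \emph{GOE statistics for L\'evy matrices}, arXiv:1806.07363.
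\bibitem{ABL} A. Aggarwal, C. Bordenave, and P. Lopatto, \emph{Mobility edge for L\'evy matrices}, arXiv:2210.09458.
For (K2) see Sections 1.2 and 2 and Lemma 4.18, where $E^\star$ is called $E_{\rm loc}$ and $-1/Y$ is called $R_{\rm loc}(E)$.
\bibitem{monthus} C. Monthus, J. Stat. Mech. (2016) 093304.
\bibitem{GM} I. Garc\'ia-Mata, J. Martin, R. Dubertrand, O. Giraud, B. Georgeot, and G. Lemari\'e, arXiv:1904.08869.
\bibitem{RTV} T. Rizzo, M. Tarzia, and A. Vecchiarelli, arXiv:2611.28705.
\bibitem{gaps} R. Feng, G. Tian, and D. Wei, Geom. Funct. Anal. \textbf{29}, 1794 (2019); P. Bourgade, arXiv:1812.10376.
\bibitem{AM} M. Aizenman and S. Molchanov, Commun. Math. Phys. \textbf{157}, 245 (1993).
\bibitem{CGK} J.-M. Combes, F. Germinet, and A. Klein, J. Stat. Phys. \textbf{135}, 201 (2009).
\bibitem{ESY} L. Erd\H{o}s, B. Schlein, and H.-T. Yau, arXiv:0811.2591.
\bibitem{kingman} J. F. C. Kingman, Quart. J. Math. \textbf{12}, 283 (1961).
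\bibitem{alon} N. Alon, Combin. Probab. Comput. \textbf{18}, 3 (2009).
\end{thebibliography}

\end{document}
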